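# Under weak selection, unbending strategies outnumber unconditional cooperators only above a network threshold of extortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unbending player resists extortion in the Iterated Prisoner's Dilemma, and so earns less against an extortioner than an unconditional cooperator (AllC) does. Chen, Geng, Chen and Fu nevertheless found it to be the most abundant of these three strategies on a small lattice with rare mutations. We ask when resistance survives this free riding. Under death–birth updating and weak selection, unbending players outnumber AllC if the extortion factor $\chi$ exceeds a threshold $\chi^*$, and are outnumbered if $\chi<\chi^*$. The threshold depends only on the graph and the mutation probability $\mu$. As $\mu\to0$, its worst-case value over connected graphs of all sizes with maximum degree $k\ge3$ is at most $k^2-k-1$. For $k$-regular graphs with $k\ge40$ we identify the worst case exactly: it is the value on the regular tree, which equals $k^2-\frac{16}{9}k+O(1)$. On square lattices the threshold instead tends to one as $\mu\to0$, uniformly in the population size $N$. For $\chi=4$, the lattice ranking is reversed on large random graphs of the same degree when $\mu\to0$ and $N\mu$ tends to a limit of at least 12. Since $\chi^*-1$ is the second structure coefficient of the population, our bounds apply to all matrix games under weak selection.

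## Introduction

Repeated interactions allow reciprocity, but they also allow coercion. In the Iterated Prisoner's Dilemma with payoffs $T>R>P>S$, an extortionate zero-determinant (ZD) player can make its own surplus over $P$ equal to $\chi>1$ times that of its co-player [1]. Human subjects often refuse such terms at a cost to themselves [2]. Unbending strategies, such as the PSO Gambler, model this refusal: against them, a larger demand lowers the extortioner's payoff [3].

The evolution of extortion has been studied in well-mixed populations [4] and on networks [5]. Chen, Geng, Chen and Fu [6] added an unbending strategy to a lattice population of AllC and ZD players. Using a rare-mutation calculation and simulations on a $10\times10$ lattice, they found that extortion is suppressed and that the unbending strategy is the most abundant.

Their payoff matrix raises a question. AllC earns as much as the unbending strategy against both cooperative types, and strictly more against the extortioner. The most abundant strategy is thus weakly dominated. This is the second-order free-rider problem of costly punishment. Spatial structure can ease that problem [7], as it can favor the rejection of unfair offers [8]. How unfair must extortion be, on a given network, for those who resist it to outnumber those who give in?

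The answer turns on the second structure coefficient $\sigma_2$ of Tarnita, Wage and Nowak [9]. This coefficient vanishes in the limit analyzed in [6], and it equals $N\mu$ in large well-mixed populations [10]. Structure coefficients of a given graph can be computed from linear systems [11]. Expressions in terms of three coalescing random walks are known for lattices of dimension at least three [12, 13] and for graph sequences satisfying mixing conditions [14]. Pair approximation [15] predicts $\sigma_2=(k+1)(k-2)$ on large $k$-regular graphs. To our knowledge, earlier work does not determine how large $\sigma_2$ can be over graphs of a given degree, or which graphs maximize it.

Here we show that the threshold is $\chi^*=1+\sigma_2$, and we then address these two questions for small mutation probabilities. Pair approximation gives an upper bound on every graph, although it is not exact even on the tree. Among regular graphs of degree at least 40, the tree gives the exact supremum. A further inequality for three lineages shows why lattices lie at the opposite extreme.

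## Model and Methods

The population occupies a connected simple graph $G$ with $N\ge3$ vertices and maximum degree at most $k$. Let $p_{xy}=1/\deg x$ for neighbors $x,y$, and let $\pi_x\propto\deg x$ be the stationary distribution of this walk. The individual at $x$ uses a strategy $\xi_x\in\{1,\dots,n\}$. Its payoff is $u_x=\sum_y p_{xy}a_{\xi_x\xi_y}$ and its fitness is $e^{\beta u_x}$.

At each step a uniformly chosen individual dies, and a neighbor chosen in proportion to fitness fills the vacancy. With probability $\mu\in(0,1)$ the offspring takes a uniformly random strategy. The long-term frequency of strategy $i$ is $\lambda_i=\sum_x\pi_x\Pr(\xi_x=i)$ at stationarity. On regular graphs this is the ordinary frequency, and the model is that of [6] with $\beta$ rescaled by $k$. *Weak selection* means all sufficiently small $\beta>0$, with the graph, the game and $\mu$ fixed.

Our main example has $n=3$, with AllC, ZD and the unbending strategy labeled $1,2,3$. We use only the properties

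$$
a_{11}=a_{13}=a_{31}=a_{33}=R,\qquad a_{2i}-P=\chi(a_{i2}-P)\quad(i=1,3),\qquad \delta:=a_{12}-a_{32}>0. \tag{1}
$$

The number $\delta$ is the cost of resistance. For the PSO Gambler with conventional payoffs and $\chi>1$, it is positive because $a_{23}\le R<a_{21}$ [6].

At $\beta=0$ we trace ancestry backward in continuous time. Each lineage jumps according to $p$ at rate one, and ends in a mutation at rate

$$\kappa=\mu/(1-\mu).$$

Lineages that meet coalesce. Individuals descending from the same mutation form a *family*.

Let $(y,x,w,z)$ be a stationary three-step walk, independent of the ancestry. Here $x$ is a focal player, $y$ is its co-player, and $z$ competes with $x$ for a vacancy at $w$. With bars separating different families, define

$$
B=\Pr(xy\,|\,z),\qquad D=\Pr(x\,|\,yz),\qquad H=\Pr(x\,|\,y\,|\,z),\qquad \chi^*(G,\mu)=1+\frac HD. \tag{2}
$$

The ratio $H/D$ is the coefficient $\sigma_2$ of [9].

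## Results

We begin with the rule itself, which follows quickly from the known form of the weak-selection expansion. All proofs are in the Appendix.

**Theorem 1.** *Assume (1). For $0<\beta\le1$,*

$$
\lambda_3-\lambda_1=\frac{\beta\delta D}{9\kappa}\,(\chi-\chi^*)+O(\beta^2/\mu^2),
$$

*where $D>0$ and the implied constant depends only on $\max|a_{ij}|$. For each fixed graph, $\chi^*\to1$ as $\mu\to0$.*

Resistance costs $\delta$ and takes $\chi\delta$ from the extortioner. It pays when the extortioner's family is often enough the resister's direct competitor. The payoff values and the choice of unbending strategy affect the size of the first-order difference, but not its sign.

The last assertion of Theorem 1 explains why the analysis in [6] sees no threshold. That convergence is not uniform in the graph, however, and our main result describes the worst case.

To state it, consider coalescing walks without mutation on the infinite $k$-regular tree $\mathbb T$, with $k\ge3$. Start two walks at distance $r$, and a third on the path between them, next to one endpoint. Let $\alpha_r$ be the conditional probability that the third stays separate forever, given that the first two coalesce. Put

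$$
\chi_{\mathbb T}(k)=\frac{k(k-1)(k-2)}{k-2+\alpha_2+\alpha_3}-1. \tag{3}
$$

**Theorem 2.** *Let $k\ge3$.*

*(a) Over connected graphs of all sizes $N\ge 3$ with maximum degree at most $k$,*
$$\limsup_{\mu\to0}\ \sup_G\ \chi^*(G,\mu)\le k^2-k-1.$$

*(b) Over connected $k$-regular graphs, $\liminf_{\mu\to0}\sup_G\chi^*(G,\mu)\ge\chi_{\mathbb T}(k)$. Moreover,*
$$k^2-3k+1<\chi_{\mathbb T}(k)<k^2-k-1,\qquad \chi_{\mathbb T}(k)=k^2-\tfrac{16}9k+O(1).$$

*(c) If $k\ge40$, then over connected $k$-regular graphs,*
$$\lim_{\mu\to0}\ \sup_G\ \chi^*(G,\mu)=\chi_{\mathbb T}(k).$$

For example, if $\chi>11$ and $\mu$ is small, weak selection ranks unbending players above AllC on every network of maximum degree four. Pair approximation amounts to setting $\alpha_2=\alpha_3=0$ in (3). It misses the event that a lineage steps aside while two others pass through its former position and meet.

We next describe how the threshold rises with population size. Call a sequence of $k$-regular graphs with $N\to\infty$ *tree-like expanders* if their spectral gaps are bounded below and, for each fixed radius, the fraction of balls that contain a cycle tends to zero. Random regular graphs have these properties with high probability (see [16] for the gap).

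**Theorem 3.** *On tree-like expanders of degree $k\ge3$, if $\mu\to0$ and $N\mu\to\theta\in(0,\infty]$, then*

$$
\chi^*\longrightarrow 1+\frac{(\chi_{\mathbb T}-1)\,\theta}{\theta+\frac{k-2}{k-1}(\chi_{\mathbb T}+1)},
$$

*where the limit is $\chi_{\mathbb T}$ for $\theta=\infty$.*

For $k=4$ we have $\chi_{\mathbb T}>5$, so this limit exceeds $1+4\theta/(\theta+4)$. At the extortion factor $\chi=4$ used in [6], AllC therefore outnumbers the PSO Gambler under weak selection once $\theta\ge12$.

Lattices behave differently. Let $p_t$ be the transition kernel of the rate-one walk.

**Theorem 4.** *Let $G$ be vertex-transitive of degree $k$. Put $g=\int_0^\infty e^{-\kappa t}p_t(x,x)\,dt$ and*

$$h=\frac{3k+1}{3k-3}\Big(\frac1g-\kappa\Big).$$

*If $h<1$, then $\chi^*\le(1+h)/(1-h)$. On periodic square lattices with four neighbors:*

*(a) $\chi^*<20/7$ for $N=100$ and $\mu=0.005$;*

*(b) $\chi^*\le1+O(1/\log(1/\mu))$ as $\mu\to0$, uniformly in $N$;*

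*(c) $\lim_{N\to\infty}\chi^*=1+(C+o(1))/\log^2(1/\mu)$ as $\mu\to0$, for a constant $C>0$.*

Part (a) confirms the weak-selection ranking of unbending players above AllC at $\chi=4$, for the population size and mutation probability simulated in [6].

Finally, the bounds apply to any $n$-strategy matrix game. Write $\bar a_{i*}$, $\bar a_{*i}$, $\bar a_{**}$ and $\bar a$ for the means of row $i$, column $i$, the diagonal and the whole matrix. Set

$$
\Phi_i(\eta)=\Big(\frac{k+1}{k-1}-\eta\Big)(a_{ii}-\bar a_{**})+(1-\eta)(\bar a_{i*}-\bar a_{*i})+2\eta(\bar a_{i*}-\bar a).
$$

Let $\eta_k=1-2/(k^2-k)$ for $3\le k<40$, and $\eta_k=1-2/(\chi_{\mathbb T}+1)$ for $k\ge40$.

**Corollary.** *If $\Phi_i(0)$ and $\Phi_i(\eta_k)$ have the same strict sign, then under weak selection $\lambda_i-1/n$ has that sign on every connected $k$-regular graph with $N\ge N_0$ and $\mu\le\mu_0$. Here $N_0$ and $\mu_0$ depend only on $k$ and the game. If $k\ge40$ and the two signs are strictly opposite, both outcomes occur with arbitrarily large $N$ and small $\mu$.*

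The inequality $\Phi_i(0)>0$ is the criterion used in [6]. For their game and $k=4$, we show that $\Phi_2\le-8/27$ on $[0,1]$ for every $\chi>1$. Their finding that extortioners stay below frequency $1/3$ thus extends to all large 4-regular graphs with small $\mu$. Their ranking of the two cooperative strategies does not.

## Discussions and Conclusion

An extortioner fixes the rate at which its co-players can trade their own payoff for damage to it. Under weak selection, the network and the mutation probability fix the rate at which that trade is worthwhile. For small $\mu$, square lattices reward resistance to almost any unfairness. Tree-like expanders with $N\mu$ large reward it only when the extortioner demands roughly $k^2$ times its co-player's surplus. The degree alone therefore does not decide whether unbending players prevail over their free riders.

These results concern weak selection and error-free play. On irregular graphs they use averaged payoffs and degree-weighted frequencies. We have no closed form for $\alpha_2+\alpha_3$. We also do not know whether the tree is extremal for $3\le k\le39$, where Theorem 2 only places the worst case between $\chi_{\mathbb T}(k)$ and $k^2-k-1$. The restriction $k\ge40$ enters only through Lemma 1 below.

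## Appendix

### A.1 Long-term frequencies

The following expansion is known in various forms [9, 11, 13]. We derive it to obtain an error that is uniform in the graph. Stationarity at a vertex $w$ gives

$$
\Pr(\xi_w=i)=\frac\mu n+(1-\mu)\,\mathbb E\,\frac{\sum_xp_{wx}e^{\beta u_x}\mathbf 1_{\xi_x=i}}{\sum_zp_{wz}e^{\beta u_z}}.
$$

Expand the quotient, average over $w$ with weights $\pi_w$, and use the symmetry between $x$ and $z$. This yields

$$
\kappa(\lambda_i-1/n)=\beta\,\mathbb E\big[(\mathbf 1_{\xi_x=i}-\mathbf 1_{\xi_z=i})\,a_{\xi_x\xi_y}\big]+O(\beta^2).
$$

Couple the chain to the neutral one, using the same deaths and mutations, and the same parent except with probability $O(\beta)$. In a stationary coupling, the largest single-site disagreement probability $\Delta$ satisfies $\Delta\le(1-\mu)(\Delta+O(\beta))$. We may therefore replace the expectation by its neutral value, with error $O(\beta/\mu)$.

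Neutral families carry independent uniform strategies, and partitions that join $x$ and $z$ contribute zero. The other three partitions give

$$
\lambda_i=\frac1n+\frac\beta{n\kappa}\Big[B(a_{ii}-\bar a_{**})+D(\bar a_{i*}-\bar a_{*i})+H(\bar a_{i*}-\bar a)\Big]+O(\beta^2/\mu^2). \tag{4}
$$

Under (1), $\bar a_{3*}-\bar a_{1*}=-\delta/3$ and $\bar a_{*3}-\bar a_{*1}=-\chi\delta/3$. The formula in Theorem 1 follows.

Since $N\ge3$, the event $\{y=w,\ z\ne x\}$ has positive probability. On it, let the lineage of $x$ mutate first, and then let that of $z$ jump to $y$. This shows that $D\ge c_G\mu>0$. Three separate families require two mutations before coalescence, so $H=O_G(\mu^2)$. Hence $\chi^*\to1$ on a fixed graph. ∎

### A.2 Identities for two lineages

The identities in this subsection are standard; see [12, 17]. Let $\gamma(x,y)$ be the probability that $x$ and $y$ are in different families, and put

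$$q=1-\gamma,\qquad d_x=\kappa+\sum_yp_{xy}\gamma(x,y).$$

Let $L$ denote the generator of independent rate-one walks, one in each argument. First-step analysis off the diagonal, and the definition of $d_x$ on it, give

$$
(2\kappa-L)q(x,y)=2d_x\mathbf 1_{x=y},\qquad\text{so}\qquad q(x,y)=2\sum_vd_v\int_0^\infty e^{-2\kappa s}p_s(x,v)p_s(y,v)\,ds. \tag{5}
$$

Let $\gamma_j=1-q_j$ be the mean of $\gamma$ over the endpoints of a stationary $j$-step walk. Averaging the first identity in (5) gives $\gamma_{j+1}-\gamma_j=\sum_x\pi_xp^{(j)}_{xx}d_x-\kappa q_j$. Since $p_{xx}=0$ and $p^{(2)}_{xx}\ge1/k$,

$$
\gamma_2=\gamma_1-\kappa q_1,\qquad \gamma_3-\gamma_2\ge(\gamma_1+\kappa)/k-\kappa q_2, \tag{6}
$$

with equality on $k$-regular graphs. Checking the five partitions of $x,y,z$ shows that

$$
W:=\gamma_1+\gamma_2-\gamma_3=2D+H,\qquad \chi^*=\frac WD-1=\frac{1+H/W}{1-H/W}. \tag{7}
$$

By (6) and $q_2\ge1/k$,

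$$
W\le(1-1/k)\gamma_1+\kappa,\qquad\text{and}\qquad W\ge(1-1/k)\gamma_1\ \text{ if $G$ is $k$-regular}. \tag{8}
$$

Now set $y=x$ in (5), average with $\pi$, and use reversibility:

$$
1=\sum_v\pi_vd_v\int_0^\infty e^{-\kappa t}p_t(v,v)\,dt. \tag{9}
$$

Connected graphs of maximum degree $k$ satisfy $p_t(v,v)\le C_k(N^{-1}+t^{-1/2})$ [18, Chapter 17]. Hence $\kappa/(\gamma_1+\kappa)\le C_k'(N^{-1}+\sqrt\kappa)$, and

$$
\varepsilon:=\kappa/\gamma_1\to0\quad\text{uniformly in $G$, as $N\to\infty$ and $\mu\to0$.} \tag{10}
$$

Any sequence of graphs has a subsequence that is constant or has $N\to\infty$. Theorem 1 covers the first case, so for the upper bounds in Theorem 2 we may assume (10).

### A.3 The general bound and the tree constant

Let $(v_0,v_1,v_2)$ be a stationary walk. Put $a=\Pr(v_0\,|\,v_1v_2)$ and $b=\Pr(v_1\,|\,v_0v_2)$. By reversibility, $\Pr(v_0v_1\,|\,v_2)=a$ too. Therefore

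$$b-a=\gamma_1-\gamma_2\le\kappa.$$

Without mutation this is identity (4.5) of [12]. Restricting to $v_2=v_0$ gives $b\ge\gamma_1/k$. Restricting to $y=w$ in (2) gives $D\ge a/k$. Thus $D\ge\gamma_1(1-k\varepsilon)/k^2$. For $\varepsilon<1/k$, equations (7) and (8) give

$$
\chi^*+1\le\frac{k(k-1+k\varepsilon)}{1-k\varepsilon}.
$$

This proves Theorem 2(a).

We now evaluate the same quantities on $\mathbb T$ without mutation, where families are coalescence classes. Put $\rho=1/(k-1)$ and $\omega=1-\rho$. Two walks at distance $r$ meet with probability $\rho^r$. It follows that

$$\gamma_1=\gamma_2=\omega,\qquad \gamma_3=(1+1/k)\omega,\qquad W_{\mathbb T}=(k-2)/k,\qquad a=b=\frac\omega k+\frac{k-1}k\rho^2\alpha_2.$$

Splitting according to whether $y=w$, we obtain

$$
D_{\mathbb T}=\frac ak+\Big(\frac{k-1}k\Big)^2\rho^3\alpha_3=\frac{k-2+\alpha_2+\alpha_3}{k^2(k-1)}.
$$

So $W_{\mathbb T}/D_{\mathbb T}-1$ is the constant (3). The middle walk may be caught, or may escape along a side branch, so $0<\alpha_r<1$. This gives the strict bounds in Theorem 2(b).

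Conditioned on meeting, each outer walk still jumps at rate one, and jumps toward the other with probability $1-1/k$. This is the Doob transform by $\rho^r$. For $r=2,3$, the following all hold outside an event of probability $O(1/k)$:

- The outer walks meet after exactly $r$ jumps, so one of them reaches the middle walk's starting point.
- An independent middle walk leaves the path on its first jump and never returns.
- If the middle walk is still separate when the outer walks merge, it stays separate.

Up to $O(1/k)$, then, $\alpha_r$ is the probability that the middle walk jumps before an outer walk reaches its starting point. Hence $\alpha_2=\frac13+O(1/k)$ and $\alpha_3=\frac13+\frac19+O(1/k)$. Substitution in (3) gives the expansion in Theorem 2(b).

### A.4 Tree-like expanders

We use the usual separation between local and global coalescence; see [14, 19]. Let $H(x,y,z)$ be the probability that three given vertices lie in three different families. The spectral gap gives $|p_t(u,v)-1/N|\le e^{-ct}$. Two walks that are together stay together for unit time with probability bounded below. Hence independent walks, from any starting points, meet during $[s,t]$ with probability $O(e^{-cs}+(t+1)/N)$.

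Suppose first that $\theta=\infty$. The same estimate, weighted by survival, shows that two lineages meet after time $s$ and before either mutates with probability $O(e^{-cs}+1/(N\kappa))$. A mutation before time $s$ has probability $O(\kappa s)$. Letting $N\to\infty$ and then $s\to\infty$ gives $H\to H_{\mathbb T}$ and $W\to W_{\mathbb T}$. So $\chi^*\to\chi_{\mathbb T}$, which also completes the proof of Theorem 2(b).

Now let $\theta<\infty$, and let $\bar\gamma$ and $\bar H$ be the averages over independent uniform vertices. By time $(\log N)^2$ the walks have mixed, while a mutation has probability $o(1)$. For fixed $s$, the Markov property gives

$$
H(x,y,z)=\Pr(\text{no meeting by time }s)\,\bar H+O(e^{-cs})+o(1),
$$

and likewise for $\gamma$. Let $H'$ be the mean of $H(x,y,z)$ over a uniform edge $xy$ and an independent uniform vertex $z$. Local convergence to the tree yields

$$
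\gamma_1=\omega\bar\gamma+o(1),\qquad H=H_{\mathbb T}\bar H+o(1),\qquad H'=\omega\bar H+o(1).
$$

Averaging (5) over all pairs gives $\kappa(1-\bar\gamma)=(\gamma_1+\kappa)/N$. Hence $\bar\gamma\to\theta/(\theta+\omega)>0$.

Write $\Gamma(x,y,z)=\gamma(x,y)+\gamma(x,z)+\gamma(y,z)$. For distinct vertices, first-step analysis gives

$$
(3\kappa-L)H(x,y,z)=\kappa\,\Gamma(x,y,z). \tag{11}
$$

When $x=y$, the left side equals $-2\sum_vp_{xv}H(x,v,z)$. Averaging over all triples therefore gives

$$3\kappa\bar H=3\kappa\bar\gamma-6H'/N+O(\kappa/N).$$

Thus $\bar H/\bar\gamma\to\theta/(\theta+2\omega)$. By (8),

$$
\frac HW\to\frac{H_{\mathbb T}}{W_{\mathbb T}}\cdot\frac\theta{\theta+2\omega}=\frac{\chi_{\mathbb T}-1}{\chi_{\mathbb T}+1}\cdot\frac\theta{\theta+2\omega}.
$$

Substitution in (7) proves Theorem 3. ∎

### A.5 Extremality of the tree

Let $G$ be $k$-regular and let $\varphi:\mathbb T\to G$ be a covering map. Run three independent walks on $\mathbb T$, without coalescence or mutation. Their projections are independent walks on $G$. Let $\Gamma_t$ be the value of $\Gamma$ at the three projections. Let $\tau$ be the first time two of the tree walks meet, and let $\tau_G\le\tau$ be the first time two projections meet.

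Cycles can make the projections meet early. The following lemma lets us compare such a meeting with the later one in the tree.

**Lemma 1.** *Let $k\ge40$ and $\kappa\le10^{-3}$. Start from three distinct tree vertices whose projections are $x,x,z$, with $x\ne z$. Then $\mathbb E[\Gamma_\tau;\tau<\infty]\le\Gamma_0$.*

*Proof.* **Step 1: a local comparison.** Since $2\gamma(u,v)=q(u,u)+q(v,v)-2q(u,v)$, equation (5) gives

$$
\gamma(u,v)=\sum_wd_w\int_0^\infty e^{-2\kappa s}\big(p_s(u,w)-p_s(v,w)\big)^2ds.
$$

For $u\ne v$, keep only the terms $w=u$ and $w=v$. We have $p_s(u,u)\ge e^{-s}$ and $p_s(v,u)\le(1-e^{-s})/k$. Each retained square is therefore at least $e^{-2s}-2e^{-s}(1-e^{-s})/k$, and each retained integral is at least $1/(2+2\kappa)-1/k$. Hence

$$
d_u+d_v\le2.11\,\gamma(u,v)\qquad(u\ne v). \tag{12}
$$

Averaging (12) over the neighbors $v$ of $u$ gives $\sum_vp_{uv}d_v\le1.11\,d_u$. It follows that $\sum_vp_t(u,v)d_v\le e^{0.11t}d_u$.

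**Step 2: growth of $\Gamma_t$.** By (5), $L\gamma(u,v)\le2d_u\mathbf 1_{u=v}$. Using $p_t(u,w)\le e^{-t}\mathbf 1_{w=u}+1/k$, we get

$$
\frac{d}{dt}\mathbb E\Gamma_t\le2\sum_wd_w\,p_t(x,w)\big[p_t(x,w)+2p_t(z,w)\big]\le2d_xe^{-2t}+\frac8k(d_x+d_z)e^{0.11t}.
$$

Since $\Gamma_0=2\gamma(x,z)$, integration and (12) yield

$$
\mathbb E\Gamma_t\le\gamma(x,z)\,\big(4.11+0.43\,te^{0.11t}\big). \tag{13}
$$

**Step 3: meetings in the tree.** The transition operator $Q$ of the tree has $\ell^2$ norm $2\sqrt{k-1}/k\le0.32$ [20], and $\|Q\mathbf 1_u\|_2^2=1/k$. So $Q(u,v)\le1/k$, and $Q^{j+1}(u,v)\le0.32^{\,j-1}/k$ for $j\ge1$. Averaging over a Poisson number $j$ of earlier jumps, the expected rate at which a walk jumps onto any prescribed vertex at time $t$ is at most

$$m(t)=\big(e^{-t}+te^{-0.68t}\big)/k.$$

When one tree walk jumps onto another, $\Gamma/2$ becomes the value of $\gamma$ between the projections of the two walks that did not move. Bound the contribution of the first such jump by the sum over all such jumps. The jumping walk is independent of the other two and has two possible targets. Therefore

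$$
\tfrac12\mathbb E[\Gamma_\tau;\tau<\infty]\le2\int_0^\infty m(t)\,\mathbb E\Gamma_t\,dt.
$$

By (13), the right side is at most

$$
\frac{2\gamma(x,z)}k\left[4.11\Big(1+\frac1{0.68^2}\Big)+0.43\Big(\frac1{0.89^2}+\frac2{0.57^3}\Big)\right]\le\frac{38}k\,\gamma(x,z)\le\tfrac12\Gamma_0.\qquad∎
$$

*Proof of Theorem 2(c).* Let $M$ be the probability that the sampled vertices $x,y,z$ in (2) belong to exactly two families. By (6),

$$
2M+3H=\gamma_1+\gamma_2+\gamma_3=(3+1/k)\gamma_1+O(\kappa). \tag{14}
$$

On the tree, $2M_{\mathbb T}+3H_{\mathbb T}=(3+1/k)\omega$. We shall bound $M$ from below.

Choose $\varphi$ at random by sending a root to a uniform vertex and then matching unused edges uniformly at each successive vertex. The restriction of $\varphi$ to any finite subtree is uniform among locally injective homomorphisms, because each has the same number of extensions to a larger finite subtree. In particular, a path of length $r$ maps to a uniform non-backtracking walk. Independently of $\varphi$, sample a three-step walk in $\mathbb T$, and start the three tree walks at its positions $y,x,z$. Their projections have the law used in (2).

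If no mutation occurs before $\tau_G$, the two lineages that remain at that time end in different families with probability $\Gamma_{\tau_G}/2$. On $\{\tau_G<\tau\}$, the tree positions at time $\tau_G$ are distinct and exactly two projections coincide. This also holds when $\tau_G=0$, since $x\ne y$. The strong Markov property and Lemma 1 give

$$
M\ge\tfrac12\mathbb E\big[e^{-3\kappa\tau_G}\Gamma_{\tau_G};\tau_G<\infty\big]\ge\tfrac12\mathbb E\big[e^{-3\kappa\tau}\Gamma_\tau;\tau<\infty\big].
$$

Let $\ell$ be the distance between the two occupied tree vertices at time $\tau$. Let $f(r)$ be the mean of $\gamma$ over the endpoints of non-backtracking walks of length $r$ in $G$. The tree walks are independent of $\varphi$, so

$$
M\ge\mathbb E\big[e^{-3\kappa\tau}f(\ell);\tau<\infty\big]. \tag{15}
$$

Averaging $L\gamma\ge-2\kappa$ over non-backtracking walks gives, for $r\ge1$,

$$
f(r+1)-f(r)\ge\rho\,[f(r)-f(r-1)]-k\rho\kappa.
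$$

Since $f(0)=0$ and $f(1)=\gamma_1$, induction gives $f(r)\ge\gamma_1(1-\rho^r)/\omega-O_r(\kappa)$.

The law of $(\tau,\ell)$ depends only on $k$. Along any sequence with $N\to\infty$ and $\mu\to0$, Fatou's lemma, (10) and (15) now give

$$
\liminf\frac M{\gamma_1}\ge\frac{\mathbb E[1-\rho^\ell;\tau<\infty]}\omega=\frac{M_{\mathbb T}}\omega.
$$

By (14), $\limsup H/\gamma_1\le H_{\mathbb T}/\omega$. Equations (7) and (8) then give $\limsup\chi^*\le\chi_{\mathbb T}$. Part (b) supplies the matching lower bound. ∎

### A.6 An inequality for three lineages

**Lemma 2.** *On any graph in the model, put $a=\gamma(y,z)$, $b=\gamma(x,z)$ and $c=\gamma(x,y)$. Then*

$$
3H(x,y,z)\le F:=2(ab+bc+ca)-a^2-b^2-c^2.
$$

*Proof.* The function $\gamma$ satisfies the triangle inequality and is at most one. With sums taken cyclically,

$$F=\sum a(b+c-a)\le\sum(b+c-a)=\Gamma.$$

When $x$ moves, only $b$ and $c$ change. The function $F$ is concave in $(b,c)$, since its quadratic part is $-(b-c)^2$. The same holds for moves of $y$ and of $z$. At distinct vertices, (5) gives $La=-2\kappa(1-a)$, and likewise for $b$ and $c$. Hence

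$$
LF\le\sum2(b+c-a)\,La=-4\kappa(\Gamma-F).
$$

It follows that $(3\kappa-L)F\ge\kappa(4\Gamma-F)\ge3\kappa\Gamma$. By (11), $(3\kappa-L)(F-3H)\ge0$ at distinct vertices, so $F-3H$ cannot have a negative minimum there. When two vertices coincide, $F=H=0$. ∎

*Proof of Theorem 4.* Write $F=4bc-(b+c-a)^2$ and average over the sample in (2). Given $x$, the vertices $y$ and $z$ are independent. Transitivity and (6) give $\mathbb E[bc]=\gamma_1\gamma_2\le\gamma_1^2$.

The quantity $b+c-a$ has mean $W$. It vanishes when $z=x$, an event of probability $1/k$. By Cauchy–Schwarz, its mean square is at least $kW^2/(k-1)$. Lemma 2 and (8) now give

$$
\frac HW\le\frac13\Big(\frac{4\gamma_1^2}W-\frac{kW}{k-1}\Big)\le\frac{3k+1}{3k-3}\,\gamma_1.
$$

By (9), $\gamma_1=1/g-\kappa$. So $H/W\le h$, and (7) proves the general bound.

For (a), the nonzero eigenvalues of $I-p$ have mean $N/(N-1)$. Jensen's inequality gives

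$$
g\ge\frac1{N\kappa}+\frac{N-1}{N}\cdot\frac1{\kappa+N/(N-1)},\qquad\text{that is,}\qquad \gamma_1\le\frac{(N-1)\kappa}{1+(N-1)\kappa}.
$$

For the stated parameters $\gamma_1<1/3$. Thus $h<13/27$ and $\chi^*<20/7$.

For (b), return probabilities on a torus are at least those on $\mathbb Z^2$, which are asymptotic to $1/(\pi t)$. Hence $g\ge(1/\pi+o(1))\log(1/\mu)$, uniformly in $N$.

For (c), each lineage makes a geometric number of jumps. At fixed $\mu$, the quantities $H$ and $W$ therefore converge to their values on $\mathbb Z^2$. There, (8) gives $W\sim3\pi/(4\log(1/\mu))$.

We use Proposition 1.3 of [21]: three independent walks from fixed distinct points of $\mathbb Z^2$ have no meeting by time $t$ with probability asymptotic to $K/\log^3t$, where $K>0$ depends on the points. Give the walks independent mutation clocks. Then $H(x,y,z)$ is at most the probability of no meeting before the first clock rings, and at least the probability of no meeting before the last one rings. Both are asymptotic to $K/\log^3(1/\mu)$. Averaging over the starting triple and using $\chi^*-1=2H/(W-H)$ completes the proof. ∎

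### A.7 General games

On a $k$-regular graph, (6) gives

$$2B+H=\gamma_2+\gamma_3-\gamma_1=(1+1/k)\gamma_1+O(\kappa).$$

Together with (7) and (8), this shows that the bracket in (4) equals

$$\tfrac12W\,\big[\Phi_i(H/W)+O(\varepsilon)\big].$$

By Theorem 2, $0\le H/W\le\eta_k+o(1)$ uniformly as $\mu\to0$. Since $\Phi_i$ is affine, (10) proves the first assertion of the Corollary. The second follows from Theorem 3, applied with small $\theta$ and with $\theta=\infty$. ∎

In the game of [6] we have $(R,S,T,P)=(3,0,5,1)$ and $a_{22}=1$. Put $Y=a_{12}+a_{32}-2\ge0$. Then $\chi Y=a_{21}+a_{23}-2\le16/3$, because $a_{21}\le13/3$ and $a_{23}\le3$. For $k=4$ and $0\le\eta\le1$,

$$
3\Phi_2(\eta)=-4\big(\tfrac53-\eta\big)+(1-\eta)(\chi-1)Y+\tfrac23\eta\,(2\chi Y-Y-8)\le-\tfrac43+\tfrac49\eta\le-\tfrac89,
$$

as claimed after the Corollary.
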